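\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,hyperref}
\setlist[enumerate]{label={\rm(\alph*)},noitemsep,topsep=2pt}
\def\X{{\bf X}}\def\Y{{\bf Y}}\def\R{\mathbb R}\def\B{\mathbb B}
\def\C{\mathcal C}\def\M{\mathcal M}
\def\ox{{\bar x}}\def\ov{{\bar v}}\def\oy{{\bar y}}
\def\la{\langle}\def\ra{\rangle}
\def\sub{\partial}\def\rsub{\widehat\partial}\def\d{{\rm d}}
\DeclareMathOperator{\gph}{gph}\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}\DeclareMathOperator{\para}{par}
\DeclareMathOperator{\rge}{rge}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\vol}{vol}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
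\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf RECOVERING PARTIAL SMOOTHNESS FROM\\ STRICT TWICE EPI-DIFFERENTIABILITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Hang and Sarabi proved that a prox-regular, $\C^2$-partly smooth function is strictly twice epi-differentiable for subgradients in the relative interior of its subdifferential. We ask when, conversely, strict twice epi-differentiability creates an active manifold. For a polyhedral function composed with a $\C^2$-smooth mapping, under the basic constraint qualification alone, we show that strict twice epi-differentiability at a single point is equivalent to $\C^2$-partial smoothness together with the relative interior condition. Both hold exactly when the relative interior condition persists at nearby points of the subgradient graph. For general prox-regular functions, we identify the missing ingredient as a uniform bound on second subderivatives over critical cones. The proofs rest on a constant rank theorem for proximal mappings in which the rank is prescribed only almost everywhere. As an application, we characterize continuous differentiability of solutions to strongly regular generalized equations with nonunique multipliers.\\[1ex]
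{\bf Keywords.} Partial smoothness, strict twice epi-differentiability, strict complementarity, constant rank theorem, proximal mapping, fully amenable function.\\[1ex]
{\bf Mathematics Subject Classification.} 49J52, 49J53, 90C31}

\section{Introduction}

This paper studies the converse of a theorem of Hang and Sarabi \cite{HS24} that connects two notions of smoothness for nonsmooth functions. The first is $\C^2$-partial smoothness, due to Lewis \cite{Lew02}. It postulates an active manifold along which the function is smooth and across which it is sharp. The second is strict twice epi-differentiability, due to Poliquin and Rockafellar \cite{PRa,PRb}. It concerns second-order difference quotients and involves no manifold. By \cite[Theorem~3.10]{HS24}, the first implies the second for a prox-regular, subdifferentially continuous function $f$ near any pair $(\ox,\ov)$ with $\ov\in\ri\sub f(\ox)$. The converse fails in general \cite[Example~3.13]{HS24}. We ask what exactly separates the two notions, and whether they can differ at all for the functions of nonlinear programming.

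Strict twice epi-differentiability of nonlinear programs and minimax problems was first examined in \cite{PR95}. It has since been characterized by the relative interior condition for polyhedral functions \cite{HJS}, for their compositions with smooth mappings \cite{HS22}, and for decomposable functions \cite{HS23,OM}. These characterizations for composite functions assume nondegeneracy, which in nonlinear programming is the linear independence constraint qualification (LICQ). Nondegeneracy supplies an active manifold in advance. Without it, the relative interior condition does not suffice, and Wang, Ma, and Fattahi \cite{WMF} have shown that active manifolds are often absent even for finite maxima of smooth functions. A general existence criterion is due to Lewis, Liang, and Tian \cite{LLT}. It requires $\gph\sub f$ to be a $\C^1$-smooth manifold on which the projection $(x,v)\mapsto x$ has constant rank. Strict twice epi-differentiability at one point provides neither of these properties in general.

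Our main result, Theorem~\ref{thm:poly}, concerns $f=g\circ\Phi$ with $g$ polyhedral and $\Phi$ $\C^2$-smooth. It assumes only the basic constraint qualification, which is vacuous for finite maxima and is the Mangasarian--Fromovitz condition for nonlinear programs. We prove that the following properties are equivalent:
\begin{itemize}[noitemsep,topsep=2pt]
\item $f$ is strictly twice epi-differentiable at $\ox$ for $\ov$;
\item $v\in\ri\sub f(x)$ for all $(x,v)\in\gph\sub f$ close to $(\ox,\ov)$;
\item $f$ is $\C^2$-partly smooth at $\ox$ for $\ov$, and $\ov\in\ri\sub f(\ox)$.
\end{itemize}
Thus strict complementarity that survives small tilt perturbations already forces a $\C^2$-smooth active manifold. For general prox-regular functions, we show that $\C^2$-partial smoothness with the relative interior condition amounts to strict twice epi-differentiability in a neighborhood plus a curvature bound. Under that bound, strict twice epi-differentiability at one point still yields an active manifold of class $\C^{1,1}$. The main tool is a constant rank theorem that assumes no smoothness of $\gph\sub f$.

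Section~\ref{sec:pre} collects definitions and reduces the local study of $\sub f$ to that of a Lipschitz gradient mapping. Section~\ref{sec:gen} proves the constant rank theorem and the converse for prox-regular functions. Section~\ref{sec:comp} treats composite functions and ends with the application to generalized equations.

\section{Preliminaries from Variational Analysis}\label{sec:pre}

Let $\X$ and $\Y$ be Euclidean spaces with $n=\dim\X$. We follow the notation of \cite{HS24,RW}. In particular, $\B$ is the closed unit ball, $\B_r(x)=x+r\B$, and $\para C$ is the subspace parallel to the affine hull of $C$. The orthogonal projection onto a subspace $L$ is $\Pi_L$. For a convex set $C$, the normal cone $N_C(v)$ is a subspace if and only if $v\in\ri C$, and it then equals $(\para C)^\perp$.

Let $f:\X\to\R\cup\{\infty\}$ be proper and lower semicontinuous, with regular and limiting subdifferentials $\rsub f$ and $\sub f$. For $v\in\sub f(x)$, its second-order difference quotients and second subderivative are
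\[
\Delta_t^2f(x,v)(w)=\frac{f(x+tw)-f(x)-t\la v,w\ra}{t^2/2},\qquad
\d^2f(x,v)(w)=\liminf_{t\searrow0,\ w'\to w}\Delta_t^2f(x,v)(w').
\]
We omit $v$ when $f$ is $\C^1$-smooth. The function $f$ is \emph{twice epi-differentiable} at $x$ for $v$ if $\Delta_t^2f(x,v)$ epi-converges as $t\searrow0$. It is \emph{strictly} so if $\Delta_t^2f(x',v')$ epi-converges as $t\searrow0$ and $(x',v',f(x'))\to(x,v,f(x))$ with $v'\in\sub f(x')$.

Throughout, $f$ is prox-regular and subdifferentially continuous at $\ox$ for $\ov\in\sub f(\ox)$. This means that $f(x)\to f(\ox)$ as $(x,v)\to(\ox,\ov)$ in $\gph\sub f$, and that for some $\epsilon>0$ and $\rho\ge0$,
\begin{equation}\label{prox}
f(x')\ge f(x)+\la v,x'-x\ra-\tfrac\rho2\|x'-x\|^2
\quad\text{if } x,x'\in\B_\epsilon(\ox),\ v\in\sub f(x)\cap\B_\epsilon(\ov).
\end{equation}
We say that a property holds \emph{near $(\ox,\ov)$} if it holds at every $(x,v)\in\gph\sub f$ in some neighborhood of $(\ox,\ov)$. The two standing assumptions hold near $(\ox,\ov)$; see \cite[Proposition~3.6]{HS24}. By \eqref{prox}, the set $\sub f(x)$ agrees in $\B_\epsilon(\ov)$ with the convex set $\rsub f(x)$ when $x\in\B_\epsilon(\ox)$. Near $(\ox,\ov)$ we put
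\[
K_f(x,v):=N_{\rsub f(x)}(v),
\]
which is the usual critical cone when $f$ is subdifferentially regular at $x$. If $\d^2f(x,v)(w)<\infty$, then the first subderivative satisfies $\d f(x)(w)\le\la v,w\ra$, and so $\la v'-v,w\ra\le0$ for all $v'\in\rsub f(x)$. Hence
\begin{equation}\label{domK}
\dom\d^2f(x,v)\subset K_f(x,v).
\end{equation}

We use partial smoothness localized at a subgradient, as in \cite{DL,LLT,WLX} and in the discussion after \cite[Definition~3.1]{HS24}. Below, $\C^\nu$ stands for $\C^1$, $\C^{1,1}$, or $\C^2$, where $\C^{1,1}$ means that the first derivative is locally Lipschitz.

\begin{Definition}[partial smoothness]
The function $f$ is \emph{$\C^\nu$-partly smooth at $\ox$ for $\ov$} if there is a $\C^\nu$-smooth manifold $\M$ around $\ox$, called the active manifold, such that
\begin{enumerate}
\item $f$ agrees on $\M$, around $\ox$, with a $\C^\nu$-smooth function $\widehat f$;
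\item $\para\rsub f(\ox)=N_\M(\ox)$;
\item for every $v\in\sub f(\ox)$ close to $\ov$ and every sequence $x_i\to\ox$ in $\M$, there are $v_i\to v$ with $v_i\in\sub f(x_i)$ for large $i$.
\end{enumerate}
\end{Definition}

The next description is known for $\C^2$; see \cite[Corollary~5.2]{LZ} and \cite[Proposition~10.12]{DL}. We also need it with less smoothness.

\begin{Proposition}[local representation]\label{prop:rep}
Let $\M$ be a $\C^\nu$-smooth manifold around $\ox$ on which $f$ agrees with a $\C^\nu$-smooth function $\widehat f$. Then $f$ is $\C^\nu$-partly smooth at $\ox$ for $\ov$ with active manifold $\M$ and $\ov\in\ri\rsub f(\ox)$ if and only if
\begin{equation}\label{rep}
\gph\sub f=\gph(\nabla\widehat f+N_\M)\quad\text{in a neighborhood of }(\ox,\ov).
\end{equation}
\end{Proposition}

\begin{proof}
Sufficiency follows from convexity of $\rsub f(\ox)$ and continuity of $N_\M$ on $\M$. For necessity we use \cite[Lemma~3.5]{WLX}, which states that $\C^1$-partial smoothness and the relative interior condition make $\M$ identifiable. Under our standing assumptions, this means that $x\in\M$ for all pairs $(x,v)$ near $(\ox,\ov)$. Since $\rsub f(x)\subset\nabla\widehat f(x)+N_\M(x)$ on $\M$, we get ``$\subset$'' in \eqref{rep}.

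Now take a small simplex in $\rsub f(\ox)$, of dimension $\dim N_\M(\ox)$, with $\ov$ in its relative interior. For $x\in\M$ close to $\ox$, its vertices are approximated by points of $\rsub f(x)$. Their convex hull lies in $\rsub f(x)$, spans the affine space $\nabla\widehat f(x)+N_\M(x)$, and contains all points of that space within a fixed distance of $\ov$. This gives ``$\supset$''.
\end{proof}

Translating $f$ and subtracting an affine function, we assume in all remaining proofs that
\begin{equation}\label{normal}
(\ox,\ov)=(0,0)\quad\text{and}\quad f(0)=0.
\end{equation}
We will use \eqref{rep} in coordinates. Let $\X=T\oplus N$ be an orthogonal decomposition, and let $\M=\{u+\gamma(u)\}$, where $\gamma$ maps a neighborhood of $0$ in $T$ into $N$ and $\gamma(0)=0$. For $p\in N$ put
\begin{equation}\label{ell}
\ell_p(u):=f(u+\gamma(u))-\la p,\gamma(u)\ra.
\end{equation}
These functions play the role of the $\mathcal U$-Lagrangians of \cite{LOS}. Since $\la p,\gamma\ra=\ell_0-\ell_p$, both $\gamma$ and $\widehat f:=\ell_0\circ\Pi_T$ are $\C^\nu$-smooth exactly when $\ell_p$ is $\C^\nu$-smooth for all small $p$. In that case $N_\M(u+\gamma(u))=\{p-\nabla\gamma(u)^*p\mid p\in N\}$. So \eqref{rep} says that, around the origin, $\gph\sub f$ consists of the pairs
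\begin{equation}\label{chart}
x=u+\gamma(u),\qquad v=p+\nabla\ell_p(u),\qquad (u,p)\in T\times N\text{ small}.
\end{equation}
When \eqref{rep} is given, we choose $T=T_\M(0)$. Then $\nabla\gamma(0)=0$ and $\nabla\ell_p(0)=0$.

The last tool is the proximal parametrization of $\gph\sub f$ from \cite{PRa}. We derive it in the local form needed later. Under \eqref{normal}, let $\lambda=\rho+1$, let $O=\B_{\epsilon/(2\lambda)}(0)$, and let $Z$ be the open ball of radius $\epsilon/(4\lambda)$ around $0$. Define
\[
h:=f+\tfrac\lambda2\|\cdot\|^2,\qquad \phi(z):=\max_{x\in O}\{\la z,x\ra-h(x)\}.
\]

\begin{Lemma}[local proximal mapping]\label{lem:P}
For each $z\in Z$ this maximum is attained at a unique point $P(z)$, which is interior to $O$. The mapping $P$ is nonexpansive, $P(0)=0$, and $P=\nabla\phi$ on $Z$. For $(x,z)\in O\times Z$,
\begin{equation}\label{Pgraph}
x=P(z)\iff z\in\rsub h(x)\iff z\in\sub h(x).
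\end{equation}
\end{Lemma}

\begin{proof}
If $(x,z)\in O\times Z$ and $z\in\sub h(x)$, then \eqref{prox} applies with $v=z-\lambda x$ and gives
\begin{equation}\label{strong}
h(x')\ge h(x)+\la z,x'-x\ra+\tfrac12\|x'-x\|^2\quad\text{for all }x'\in O.
\end{equation}
So $x$ is the unique maximizer. The case $(x,z)=(0,0)$ shows that $h\ge\frac12\|\cdot\|^2$ on $O$. Therefore any maximizer $x$ for $z\in Z$ has $\|x\|\le2\|z\|$, is interior to $O$, and satisfies $z\in\rsub h(x)$. This proves uniqueness and \eqref{Pgraph}. Adding two instances of \eqref{strong} shows that $P$ is nonexpansive. Being a continuous selection of subgradients of the convex function $\phi$, it is the gradient of $\phi$.
\end{proof}

Note that $P(z)$ is the proximal point of $\lambda^{-1}(f+\delta_O)$ at $z/\lambda$. The pairs near $(0,0)$ correspond to small vectors $z$ through $x=P(z)$ and $v=z-\lambda x$. By \cite[Corollary~4.3]{PRb}, $f$ is strictly twice epi-differentiable at $x$ for $v$ exactly when $\gph\sub f$ is strictly smooth at $(x,v)$. By \cite[Proposition~3.1]{R85}, the graph of a Lipschitz mapping is strictly smooth exactly where the mapping is strictly differentiable; see also \cite{Gfr}. Hence, for small $z$,
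\begin{equation}\label{sted}
f\text{ is strictly twice epi-differentiable at $x$ for $v$}\iff P\text{ is strictly differentiable at }z.
\end{equation}
The \emph{fibers} of $P$ are the convex sets
\[
F(z):=\{z'\in Z\mid P(z')=P(z)\}=Z\cap\big(\rsub f(x)+\lambda x\big).
\]
Thus $\dim F(z)=\dim\rsub f(x)$, and $z\in\ri F(z)$ if and only if $v\in\ri\rsub f(x)$. These facts remain true when $Z$ is replaced by a smaller open ball around $0$, which we do freely.

\section{Partial Smoothness of Strictly Twice Epi-Differentiable Functions}\label{sec:gen}

In this section we construct an active manifold from second-order information. The formula for $\d^2f$ in \cite[Theorem~3.10]{HS24} shows that partial smoothness also bounds the second subderivative on critical directions. We begin by isolating that property.

\begin{Definition}[bounded curvature]
The function $f$ has \emph{bounded curvature} near $(\ox,\ov)$ if there is $c\ge0$ such that, for all pairs $(x,v)$ near $(\ox,\ov)$,
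\[
\d^2f(x,v)(w)\le c\|w\|^2\quad\text{for all }w\in K_f(x,v).
\]
\end{Definition}

Wherever $\nabla P(z)$ exists, it is the Hessian of a convex function, hence symmetric and positive semidefinite. Bounded curvature opens a gap in its spectrum.

\begin{Lemma}[spectral gap]\label{lem:gap}
Let $f$ have bounded curvature near $(0,0)$, and let $P$ be differentiable at a sufficiently small $z$. Then $z\in\ri F(z)$, the rank of $\nabla P(z)$ is $n-\dim F(z)$, and its nonzero eigenvalues are at least $1/(c+\lambda)$.
\end{Lemma}

\begin{proof}
Put $A=\nabla P(z)$, $x=P(z)$, and $v=z-\lambda x$. The definition of $\phi$ gives
\[
\Delta_t^2h(x,z)(w')+\Delta_t^2\phi(z)(e)\ge2\la e,w'\ra
\]
whenever $x+tw'\in O$ and $z+te\in Z$, with equality for $w'=(P(z+te)-x)/t$. Letting $t\searrow0$, we obtain $\d^2h(x,z)(w)\ge2\la e,w\ra-\la Ae,e\ra$ for all $e$ and $w$, with equality for $w=Ae$. By letting $e$ range over $\ker A$, we conclude that
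\[
\dom\d^2h(x,z)=\rge A\quad\text{and}\quad\d^2h(x,z)(Ae)=\la Ae,e\ra.
\]
Now $\d^2h(x,z)=\d^2f(x,v)+\lambda\|\cdot\|^2$. By \eqref{domK} and bounded curvature, $N_{F(z)}(z)=K_f(x,v)=\rge A$. This cone is a subspace, which proves the first two claims. The last one follows from $\la Ae,e\ra\le(c+\lambda)\|Ae\|^2$.
\end{proof}

The next two lemmas turn information on $\nabla P$ at almost every point into information on every fiber. Neither assumes bounded curvature. The first is related to Asplund's theorem on faces of convex bodies \cite{Asp}, and to the theorems that functions with degenerate Hessians are ruled \cite{HN,JP}. Convexity allows a short direct proof.

\begin{Lemma}[lower bound on fibers]\label{lem:low}
Suppose that $\rank\nabla P\le k$ almost everywhere in $Z$. Then, for every $z_0\in Z$, the face of $F(z_0)$ that has $z_0$ in its relative interior has dimension at least $n-k$.
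\end{Lemma}

\begin{proof}
Let $G$ be this face, put $L=(\para G)^\perp$, and suppose that $\dim L>k$. The point $z_0$ is an extreme point of $F(z_0)\cap(z_0+L)$. Take $r>0$ with $\B_{2r}(z_0)\subset Z$, and define
\[
\theta(y):=\phi(z_0+y)-\phi(z_0)-\la P(z_0),y\ra\ge0,\qquad y\in2r\B.
\]
Then $\theta(y)=0$ exactly when $z_0+y\in F(z_0)$. Let $\Sigma$ be the sphere of radius $r$ in $L$. By extremality, $0$ is not in the convex hull of the compact set $\Sigma\cap\theta^{-1}(0)$. So some $a\in L$ satisfies $\la a,y\ra<0$ on that set. The function $\theta$ is bounded away from zero on the compact set $\{y\in\Sigma\mid\la a,y\ra\ge0\}$. After multiplying $a$ by a small positive number, we therefore have $\theta(y)-\la a,y\ra>0$ on all of $\Sigma$.

For $b\in L^\perp$ close to $0$ and $a'\in L$ close to $a$, the function $y\mapsto\theta(b+y)-\la a',y\ra$ is larger on $\Sigma$ than at $0$. Hence it attains its minimum over $L\cap r\B$ at a relative interior point, where
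\[
a'=\Pi_L\big(P(z_0+b+y)-P(z_0)\big).
\]
Thus, for every small $b$, the Lipschitz mapping $y\mapsto\Pi_LP(z_0+b+y)$ from $L\cap r\B$ to $L$ has an image with nonempty interior. By Fubini's theorem, for almost every $b$ its Jacobian has rank at most $k<\dim L$ almost everywhere. The area formula then shows that the image has measure zero in $L$, a contradiction.
\end{proof}

\begin{Lemma}[density estimate]\label{lem:dens}
Suppose that the nonzero eigenvalues of $\nabla P$ are at least $\sigma>0$ almost everywhere in $Z$. If $z_0\in\ri F(z_0)$, then the set
\[
E:=\{z\in Z\mid\nabla P(z)\text{ exists and }\rank\nabla P(z)>n-\dim F(z_0)\}
\]
has Lebesgue density zero at $z_0$.
\end{Lemma}

\begin{proof}
Let $L=\para F(z_0)$ and choose $r>0$ with $z_0+(L\cap r\B)\subset F(z_0)$. Monotonicity of $P$ gives $\la P(z)-P(z_0),z-z_0-y\ra\ge0$ for all $z\in Z$ and $y\in L\cap r\B$. Since $P$ is nonexpansive, the Lipschitz vector field $W(z):=\Pi_L(P(z)-P(z_0))$ therefore satisfies
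\[
\|W(z)\|\le\|z-z_0\|^2/r.
\]
Its divergence is $\sum_i\la\nabla P(z)e_i,e_i\ra\ge0$, where $\{e_i\}$ is any orthonormal basis of $L$. For $z\in E$, a dimension count allows us to choose $e_1\in L\cap\rge\nabla P(z)$. Hence $\operatorname{div}W\ge\sigma$ almost everywhere on $E$. For small $s>0$, the divergence theorem yields
\[
\sigma\vol\big(E\cap\B_s(z_0)\big)\le\int_{\B_s(z_0)}\operatorname{div}W\le\frac{s^2}{r}\cdot\frac ns\,\vol\B_s(z_0).
\]
Dividing by $\vol\B_s(z_0)$ and letting $s\searrow0$ proves the claim.
\end{proof}

We are ready for the constant rank theorem. In its last condition, $P$ is the mapping of Lemma~\ref{lem:P} for the normalized data \eqref{normal}.

\begin{Theorem}[constant rank and $\C^{1,1}$-partial smoothness]\label{thm:rank}
Let $f$ be prox-regular and subdifferentially continuous at $\ox$ for $\ov$. The following are equivalent:
\begin{enumerate}
\item $f$ is $\C^{1,1}$-partly smooth at $\ox$ for $\ov$, and $\ov\in\ri\rsub f(\ox)$;
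\item near $(\ox,\ov)$, $f$ has bounded curvature and $v\in\ri\rsub f(x)$;
\item near $(\ox,\ov)$, $f$ has bounded curvature and $\dim\rsub f(x)$ is constant;
\item there are an integer $k$ and $\sigma>0$ such that, for almost every small $z$, $\nabla P(z)$ has rank $k$ and its nonzero eigenvalues are at least $\sigma$.
\end{enumerate}
In this case the active manifold has dimension $k$.
\end{Theorem}

\begin{proof}
Write $N_z=\para F(z)$. We first record an observation that is used twice. Suppose that $z\in\ri F(z)$ for all $z\in Z$. Then each fiber is both open and closed in the connected set $(z+N_z)\cap Z$, so
\begin{equation}\label{flat}
F(z)=(z+N_z)\cap Z\quad\text{for all }z\in Z.
\end{equation}
If $z_i\to z\in Z$ and $N_{z_i}\to N'$, then \eqref{flat} and continuity of $P$ give $N'\subset N_z$. Thus $\dim N_z$ is upper semicontinuous, and $N_z$ depends continuously on $z$ if its dimension is constant.

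\smallskip
(a)$\Rightarrow$(b). By \eqref{rep}, near the origin we have $v\in\ri\rsub f(x)$ and $K_f(x,v)=T_\M(x)$. Write $(x,v)$ as in \eqref{chart}. Any $w\in T_\M(x)$ has the form $e+\nabla\gamma(u)e$ with $e\in T$, and
\begin{equation}\label{along}
\Delta_t^2f(x,v)(w_t)=\Delta_t^2\ell_p(u)(e),\quad\text{where }\ w_t:=e+\frac{\gamma(u+te)-\gamma(u)}t\to w.
\end{equation}
If $c$ is a common Lipschitz constant of the gradients $\nabla\ell_p$ for small $p$, then $\d^2f(x,v)(w)\le c\|e\|^2\le c\|w\|^2$.

\smallskip
(b)$\Rightarrow$(c). Shrink $Z$ so that \eqref{flat} and Lemma~\ref{lem:gap} apply on $Z$. Let $j$ be the largest dimension of a fiber, and let $S=\{z\in Z\mid\dim F(z)=j\}$. This set is nonempty and closed in $Z$. By Lemma~\ref{lem:gap}, $\rank\nabla P>n-j$ almost everywhere on $Z\setminus S$. By Lemma~\ref{lem:dens}, $Z\setminus S$ thus has density zero at every point of $S$.

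Suppose that $S\ne Z$. Then $S$ has a boundary point in $Z$. Choose $z_1\notin S$ close to that point, and let $z_0$ be a point of $S$ nearest to $z_1$. The open ball with center $z_1$ and radius $\|z_1-z_0\|$ lies in $Z\setminus S$ and has density $1/2$ at $z_0$. This contradiction shows that $S=Z$.

\smallskip
(c)$\Rightarrow$(d). This follows from Lemma~\ref{lem:gap} and Rademacher's theorem.

\smallskip
(d)$\Rightarrow$(a). Shrink $Z$ so that (d) holds on $Z$. Lemma~\ref{lem:dens}, applied at a relative interior point of any fiber, shows that the fiber has dimension at most $n-k$. Lemma~\ref{lem:low} then gives $\dim F(z)=n-k$ and $z\in\ri F(z)$ for every $z\in Z$. So \eqref{flat} holds and $N_z$ is continuous in $z$. Put $N=N_0$ and $T=N^\perp$, and shrink $Z$ so that
\begin{equation}\label{angle}
\dist(e,N_z)^2\ge\tfrac12\|e\|^2\quad\text{for all }e\in T,\ z\in Z.
\end{equation}
At almost every $z$ we have $N_z\subset\ker\nabla P(z)$, with equality because the dimensions agree. Hence $\la\nabla P(z)e,e\ra\ge\sigma\dist(e,N_z)^2$. Integrating along almost every segment parallel to $e$, and then using continuity of $P$, we get
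\begin{equation}\label{mono}
\la P(z+e)-P(z),e\ra\ge\tfrac\sigma2\|e\|^2\quad\text{whenever }e\in T\text{ and }z,z+e\in Z.
\end{equation}

Define $\Psi(z):=\Pi_TP(z)+\Pi_Nz$. By \eqref{mono}, $\Psi$ is injective. By invariance of domain, it is a homeomorphism of $Z$ onto a neighborhood of $0$. For small $u\in T$ and $p\in N$ we may therefore write
\[
\Psi^{-1}(u+p)=q(u,p)+p\quad\text{with }q(u,p)\in T.
\]
By \eqref{mono} again, $q(\cdot,p)$ is Lipschitz with constant $2/\sigma$. Put $\gamma(u):=\Pi_NP(q(u,0))$, so that $P(q(u,0))=u+\gamma(u)$.

By \eqref{angle}, each $N_z$ is the graph of a linear mapping from $N$ to $T$ of norm at most $\sqrt2$. Thus, for small $u$ and $p$, \eqref{flat} shows that the fiber through $q(u,0)$ contains a point $z$ with $\Pi_Nz=p$. This point satisfies $\Psi(z)=u+p$, and consequently
\begin{equation}\label{indep}
P\big(q(u,p)+p\big)=u+\gamma(u)\quad\text{for all small }u\in T,\ p\in N.
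\end{equation}
Let $\ell_p$ be defined by \eqref{ell} with $h$ in place of $f$. From \eqref{strong} and \eqref{indep} we obtain
\[
\ell_p(u')\ge\ell_p(u)+\la q(u,p),u'-u\ra\quad\text{for all small }u,u'\in T.
\]
So $\ell_p$ is convex, with the Lipschitz gradient $q(\cdot,p)$. Now \eqref{Pgraph} and \eqref{indep} give the parametrization \eqref{chart} of $\gph\sub h$. Thus \eqref{rep} holds for $h$ with $\C^{1,1}$-smooth data and $\dim\M=k$. Subtracting $\frac\lambda2\|\cdot\|^2$ gives the same for $f$, and Proposition~\ref{prop:rep} yields (a).
\end{proof}

The implication (d)$\Rightarrow$(a) is a counterpart of the criterion in \cite{LLT} for graphs that are merely Lipschitz manifolds. It fails for general Lipschitz mappings. For example, the Jacobian of $(z_1,z_2)\mapsto(z_1,|z_1|)$ has singular values $0$ and $\sqrt2$ almost everywhere, yet the image has a corner. Note also that (d) assumes no continuity of $\nabla P$ or of its kernel. We now obtain the converse of \cite[Theorem~3.10]{HS24}.

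\begin{Theorem}[recovery of partial smoothness]\label{thm:conv}
Let $f$ be prox-regular and subdifferentially continuous at $\ox$ for $\ov$.
\begin{enumerate}
\item If $f$ has bounded curvature near $(\ox,\ov)$ and is strictly twice epi-differentiable at $\ox$ for $\ov$, then $f$ is $\C^{1,1}$-partly smooth at $\ox$ for $\ov$, and $\ov\in\ri\rsub f(\ox)$.
\item The function $f$ is $\C^2$-partly smooth at $\ox$ for $\ov$ with $\ov\in\ri\rsub f(\ox)$ if and only if, near $(\ox,\ov)$, it is strictly twice epi-differentiable and has bounded curvature.
\end{enumerate}
\end{Theorem}

\begin{proof}
In (a), $P$ is strictly differentiable at $0$ by \eqref{sted}. Hence $\nabla P(z)\to\nabla P(0)$ as $z\to0$ through points of differentiability. By Lemma~\ref{lem:gap}, none of these operators has an eigenvalue in $(0,1/(c+\lambda))$. Their rank therefore equals that of $\nabla P(0)$ for small $z$, and Theorem~\ref{thm:rank}(d) holds.

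For necessity in (b), bounded curvature comes from Theorem~\ref{thm:rank}. Strict twice epi-differentiability is the result of Hang and Sarabi. In the localized setting it follows from \eqref{rep}, which makes $\gph\sub f$ a $\C^1$-smooth manifold around $(\ox,\ov)$, hence strictly smooth there.

For sufficiency, part (a) makes the construction in the proof of (d)$\Rightarrow$(a) available. By \eqref{sted}, $P$ is strictly differentiable on a neighborhood of $0$, so $P$ and $\Psi$ are $\C^1$-smooth there. If $\nabla\Psi(0)e=0$, then $e\in T$ and $\la\nabla P(0)e,e\ra=0$, so $e=0$ by \eqref{mono}. The inverse function theorem shows that $q$ is $\C^1$-smooth. Hence the functions $\ell_p$ are $\C^2$-smooth, and \eqref{rep} holds with $\C^2$-smooth data.
\end{proof}

For sets with a smooth metric projection, a related passage from smoothness to constant rank, and then to a manifold, appears in \cite{DDL}. The next example shows that bounded curvature cannot be removed from either theorem.

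\begin{Example}[unbounded curvature]\label{ex:norm}
Consider the convex function $f(x)=\sqrt{x_1^4+x_2^2}$, which was used in \cite{DL} to show that locally minimal identifiable sets need not exist. Maximizing first over $x_2$ and then over $x_1$ gives
\[
f^*(v)=\frac{v_1^2}{4\sqrt{1-v_2^2}}\quad\text{for }|v_2|<1.
\]
So $\gph\sub f$ is an analytic manifold around $(0,0)$, and $f$ is strictly twice epi-differentiable near $(0,0)$. The relative interior condition also holds near $(0,0)$, because $\sub f(0)=\{0\}\times[-1,1]$ and $f$ is smooth away from $0$. However, $\sub f(t,0)=\{(2t,0)\}$ for $t\ne0$. Thus $\dim\sub f(x)$ is not constant near $(0,0)$, and \eqref{rep} fails for every $\C^1$-smooth manifold. Here $\nabla P$ has rank $2$ almost everywhere, so the eigenvalue bound in Theorem~\ref{thm:rank}(d) is needed as well.

The relative interior condition itself can also fail. The function $f(x)=|x|+\frac23|x|^{3/2}$ on $\R$ has the $\C^2$-smooth conjugate $\frac13\max\{|v|-1,0\}^3$. It is therefore strictly twice epi-differentiable near $(0,1)$, although $1\notin\ri\sub f(0)$.
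\end{Example}

\begin{Remark}
In \cite[Example~3.14]{HS24}, the function $|x_1^3x_2^2|$ is proposed as one that is strictly twice epi-differentiable in a neighborhood without being $\C^2$-partly smooth. That function is in fact $\C^2$-smooth, being the product of $|x_1|^3$ and $x_2^2$. The conclusion drawn there remains correct, by Example~\ref{ex:norm}. We show next that no finite maximum of $\C^2$-smooth functions can illustrate it.
\end{Remark}

\section{Composite Functions without Nondegeneracy}\label{sec:comp}

Suppose now that, around $\ox\in\dom f$,
\begin{equation}\label{comp}
f=g\circ\Phi\quad\text{with}\quad N_{\dom g}(\Phi(\ox))\cap\ker\nabla\Phi(\ox)^*=\{0\},
\end{equation}
where $\Phi:\X\to\Y$ is $\C^2$-smooth and $g$ is proper, convex, and piecewise linear-quadratic. Such a function is called \emph{fully amenable}, and the second condition in \eqref{comp} is the \emph{basic constraint qualification}.

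We use the following facts from \cite[10.25, 13.9, 13.14, and 13.32]{RW}. At points $x\in\dom f$ close to $\ox$, the function $f$ is subdifferentially regular, prox-regular, and subdifferentially continuous, with $\sub f(x)=\nabla\Phi(x)^*\sub g(\Phi(x))$. It is twice epi-differentiable for every $v\in\sub f(x)$, with $\dom\d^2f(x,v)=K_f(x,v)$ and
\begin{equation}\label{chain}
\d^2f(x,v)(w)=Q(\nabla\Phi(x)w)+\max_{\mu\in\Lambda(x,v)}\la\mu,\nabla^2\Phi(x)(w,w)\ra,\quad w\in K_f(x,v).
\end{equation}
Here $\Lambda(x,v)=\{\mu\in\sub g(\Phi(x))\mid\nabla\Phi(x)^*\mu=v\}$ is the multiplier set. The quadratic form $Q$, which may depend on $x$ and $w$, is the Hessian of one of the finitely many pieces of $g$. In particular, $Q=0$ when $g$ is polyhedral.

The sets $\Lambda(x,v)$ are uniformly bounded near $(\ox,\ov)$. Otherwise, a limit of normalized multipliers would violate the qualification condition in \eqref{comp}. So \eqref{chain} shows that $f$ has bounded curvature, and Theorems~\ref{thm:rank} and~\ref{thm:conv} give the following.

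\begin{Corollary}[fully amenable functions]\label{cor:amen}
Let $f$ satisfy \eqref{comp} and let $\ov\in\sub f(\ox)$.
\begin{enumerate}
\item The function $f$ is $\C^{1,1}$-partly smooth at $\ox$ for $\ov$ with $\ov\in\ri\sub f(\ox)$ if and only if $v\in\ri\sub f(x)$ near $(\ox,\ov)$. This holds whenever $f$ is strictly twice epi-differentiable at $\ox$ for $\ov$.
\item The function $f$ is $\C^2$-partly smooth at $\ox$ for $\ov$ with $\ov\in\ri\sub f(\ox)$ if and only if it is strictly twice epi-differentiable near $(\ox,\ov)$.
\end{enumerate}
\end{Corollary}

For polyhedral $g$ the two levels of smoothness coincide. The reason is that \eqref{chain} is then an even function of $w$, and evenness prevents second derivatives from jumping. The proof of the next lemma uses essentially active indices, as in \cite{Sch}, and the intermediate value property of Peano derivatives \cite{Oli}, which we verify in the case needed.

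\begin{Lemma}[even second derivatives]\label{lem:even}
Let $\theta$ be $\C^1$-smooth on an open subset $U$ of a Euclidean space, with $\theta(u)\in\{\theta_1(u),\dots,\theta_s(u)\}$ for some $\C^2$-smooth functions $\theta_i$ on $U$. Suppose that, for all $u\in U$ and all $e$, the limit
$\theta''(u;e):=\lim_{t\searrow0}\Delta_t^2\theta(u)(e)$
exists and satisfies $\theta''(u;-e)=\theta''(u;e)$. Then $\theta$ is $\C^2$-smooth on $U$.
\end{Lemma}

\begin{proof}
We first show that $t\mapsto\theta''(u+te;e)$ has the intermediate value property along any segment in $U$. Suppose that it omits the value $\alpha$, and put $\omega(t)=\la\nabla\theta(u+te),e\ra-\alpha t$. At an interior local minimizer $t_0$ of $\omega$, integration gives
\[
\theta''(u+t_0e;e)\ge\alpha\ge\theta''(u+t_0e;-e).
\]
By evenness both sides equal $\alpha$, which is excluded. Interior local maximizers are excluded in the same way. The continuous function $\omega$ is therefore monotone, and so $\theta''(u+te;e)-\alpha$ does not change sign.

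Let $\Omega_i$ be the interior of $\{u\in U\mid\theta(u)=\theta_i(u)\}$. Since $U$ is covered by these finitely many relatively closed coincidence sets, $\Omega:=\bigcup_i\Omega_i$ is dense in $U$. Hence $I(u):=\{i\mid u\in\operatorname{cl}\Omega_i\}$ is nonempty, and $I(u')\subset I(u)$ for $u'$ close to $u$. For $i\in I(u)$, continuity gives $\theta(u)=\theta_i(u)$ and $\nabla\theta(u)=\nabla\theta_i(u)$. Choosing an index that belongs to $I(u+te)$ along a sequence $t\searrow0$, we see that
\begin{equation}\label{select}
\theta''(u;e)\in\{\nabla^2\theta_i(u)(e,e)\mid i\in I(u)\}.
\end{equation}

Fix $u_0\in U$ and put $H_i=\nabla^2\theta_i(u_0)$ for $i\in I(u_0)$. We claim that these forms are all equal. A nonzero quadratic form vanishes only on a closed nowhere dense set. So there is a basis $e_1,\dots,e_k$ with $H_i(e_j,e_j)\ne H_{i'}(e_j,e_j)$ for every $j$ whenever $H_i\ne H_{i'}$. Let $\beta>0$ be less than half of each of these differences in absolute value. Choose an open parallelepiped $D\subset U$ around $u_0$, with edges parallel to the vectors $e_j$, such that for all $u\in D$,
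\[
I(u)\subset I(u_0)\quad\text{and}\quad|\nabla^2\theta_i(u)(e_j,e_j)-H_i(e_j,e_j)|<\beta\quad\text{for all }i\in I(u_0)\text{ and all }j.
\]
By \eqref{select}, the values of $\theta''(\cdot\,;e_j)$ on $D$ lie in separated intervals around the distinct numbers $H_i(e_j,e_j)$. Consider a segment in $D$ parallel to $e_j$, with endpoints in $\Omega_i$ and $\Omega_{i'}$. The intermediate value property forces $H_i(e_j,e_j)=H_{i'}(e_j,e_j)$, and hence $H_i=H_{i'}$.

Now take any $i,i'\in I(u_0)$. Join a point of $\Omega_i\cap D$ to a point of $\Omega_{i'}\cap D$ by a polygonal path in $D$ whose edges are parallel to the vectors $e_j$. Since $\Omega$ is open and dense, a small translation puts every vertex in $\Omega$, while keeping the path in $D$ and its endpoints in $\Omega_i$ and $\Omega_{i'}$. Applying the preceding conclusion to each edge proves the claim.

Denote the common form by $H(u_0)$. For $u$ close to $u_0$ and $i\in I(u)\subset I(u_0)$,
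\[
\nabla\theta(u)-\nabla\theta(u_0)=\nabla\theta_i(u)-\nabla\theta_i(u_0)=H(u_0)(u-u_0)+o(\|u-u_0\|).
\]
Thus $\nabla^2\theta=H$ on $U$. It is continuous because $H(u)=\nabla^2\theta_i(u)$ and $H(u_0)=\nabla^2\theta_i(u_0)$ for the same indices $i$.
\end{proof}

We can now prove the main result of the paper.

\begin{Theorem}[polyhedral outer functions]\label{thm:poly}
Let $f$ satisfy \eqref{comp} with $g$ polyhedral, and let $\ov\in\sub f(\ox)$. The following are equivalent:
\begin{enumerate}
\item $f$ is strictly twice epi-differentiable at $\ox$ for $\ov$;
\item $f$ is strictly twice epi-differentiable near $(\ox,\ov)$;
\item $v\in\ri\sub f(x)$ near $(\ox,\ov)$;
\item $\dim\sub f(x)$ is constant near $(\ox,\ov)$;
\item $f$ is $\C^2$-partly smooth at $\ox$ for $\ov$, and $\ov\in\ri\sub f(\ox)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Theorems~\ref{thm:rank} and~\ref{thm:conv}, (e) implies (a)--(d). Since $f$ has bounded curvature, the same theorems show that each of (a)--(d) implies \eqref{rep} with $\C^{1,1}$-smooth data. It remains to show that the functions $\ell_p$ in \eqref{chart} are then $\C^2$-smooth. We do so by checking the hypotheses of Lemma~\ref{lem:even}.

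The normalization \eqref{normal} preserves the form of $f$. Indeed, $f-\la\ov,\cdot\ra$ is the composition of $(y,t)\mapsto g(y)-t$ with $x\mapsto(\Phi(x),\la\ov,x\ra)$, and this pair satisfies the qualification condition. Put $\oy=\Phi(0)$, $T=T_\M(0)$, and $N=N_\M(0)$.

\smallskip
\emph{Step 1: each $\ell_p$ is a selection of finitely many $\C^2$-smooth functions.}
Since $g$ is polyhedral, $\sub g$ takes finitely many values, and $\sub g(y)\subset\sub g(\oy)$ for $y$ close to $\oy$. The subgradient inequalities at $\Phi(x)$ and at $\oy$ therefore give, for small $x\in\dom f$,
\begin{equation}\label{affine}
f(x)=\la\mu,\Phi(x)-\oy\ra\quad\text{for every }\mu\in\sub g(\Phi(x)).
\end{equation}
Let $\mathcal G$ be the finite family of sets $G$ such that $\sub g(\Phi(x_i))=G$ along some sequence $x_i\to0$ in $\M$. Then $\sub g(\Phi(x))\in\mathcal G$ for all small $x\in\M$.

Fix $G\in\mathcal G$ and a corresponding sequence $x_i=u_i+\gamma(u_i)$. By \eqref{chart}, every small $p\in N$ is the limit of the vectors
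\[
p+\nabla\ell_p(u_i)\in\sub f(x_i)=\nabla\Phi(x_i)^*G.
\]
Since multipliers are bounded and $G$ is closed, $p\in\nabla\Phi(0)^*G$. Hence there are $s_1,\dots,s_m\in\para G$ whose images under $\nabla\Phi(0)^*$ form a basis of $N$. By the implicit function theorem, the small solutions of
\begin{equation}\label{system}
\la s_j,\Phi(x)-\oy\ra=0,\qquad j=1,\dots,m,
\end{equation}
are the points $u+\gamma_G(u)$, where $\gamma_G$ is a $\C^2$-smooth mapping from a neighborhood of $0$ in $T$ to $N$.

Fix also $\mu_G\in G$. If $x=u+\gamma(u)$ is small and $\sub g(\Phi(x))=G$, then \eqref{affine} shows that $x$ solves \eqref{system}. Thus $\gamma(u)=\gamma_G(u)$ and
\[
\ell_p(u)=\la\mu_G,\Phi(u+\gamma_G(u))-\oy\ra-\la p,\gamma_G(u)\ra.
\]
The right-hand sides, for $G\in\mathcal G$, are the required $\C^2$-smooth functions.

\smallskip
\emph{Step 2: $\ell_p''(u;\cdot)$ exists and is even.}
Fix a small $r>0$. For small $u'\in T$, $p\in N$, and $0\ne y\in N$, apply \eqref{prox} at $u'+\gamma(u')$ with the subgradient $p'+\nabla\ell_{p'}(u')$, where $p'=p+ry/\|y\|$. This gives
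\[
f(u'+\gamma(u')+y)\ge\ell_0(u')+\la p,y\ra+r\|y\|-\tfrac\rho2\|y\|^2\ge\ell_0(u')+\la p,y\ra.
\]
The outer inequality also holds for $y=0$. Let $(x,v)$ be as in \eqref{chart}, and write $x+tw'=u'+\gamma(u')+y$ with $u'=u+t\Pi_Tw'$ and $y\in N$. For small $tw'$, the last estimate becomes
\begin{equation}\label{off}
\Delta_t^2f(x,v)(w')\ge\Delta_t^2\ell_p(u)(\Pi_Tw').
\end{equation}

Let $e\in T$ and $w=e+\nabla\gamma(u)e$. By \eqref{along},
\[
\liminf_{t\searrow0}\Delta_t^2\ell_p(u)(e)\ge\d^2f(x,v)(w).
\]
Given $t_i\searrow0$, twice epi-differentiability provides $w_i\to w$ with $\Delta_{t_i}^2f(x,v)(w_i)\to\d^2f(x,v)(w)$. Since $\nabla\ell_p$ is Lipschitz, the functions $\Delta_t^2\ell_p(u)$ are Lipschitz around $e$, uniformly for small $t$. As $\Pi_Tw_i\to e$, we deduce from \eqref{off} that
\[
\limsup_{i\to\infty}\Delta_{t_i}^2\ell_p(u)(e)=\limsup_{i\to\infty}\Delta_{t_i}^2\ell_p(u)(\Pi_Tw_i)\le\d^2f(x,v)(w).
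\]
We have $w\in T_\M(x)=K_f(x,v)$, so \eqref{chain} with $Q=0$ yields
\[
\ell_p''(u;e)=\max_{\mu\in\Lambda(x,v)}\la\mu,\nabla^2\Phi(x)(w,w)\ra.
\]
This is even in $e$, because $w$ depends linearly on $e$.

\smallskip
By Lemma~\ref{lem:even}, $\ell_p$ is $\C^2$-smooth around $0$ for all small $p$. Thus \eqref{rep} holds with $\C^2$-smooth data, and Proposition~\ref{prop:rep} gives (e).
\end{proof}

Since $\ri\sub f(x)=\nabla\Phi(x)^*\ri\sub g(\Phi(x))$, condition (c) says that every nearby stationary point of every slightly tilted problem has a strictly complementary multiplier. Under nondegeneracy, it is enough to test this at $(\ox,\ov)$; see \cite[Theorem~3.9]{HS22}. Theorem~\ref{thm:poly} gives the characterization when nondegeneracy is dropped. It also shows, through \eqref{rep}, that $\C^1$-partial smoothness with the relative interior condition already implies $\C^2$-partial smoothness in this class.

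By \cite[Proposition~10.12]{DL}, condition (e) amounts to the existence of a $\C^2$-smooth identifiable manifold. For definable finite maxima, \cite[Theorem~3.9]{WMF} gives a second-order condition that is sufficient for the absence of such a manifold. The failure of (c), or of (d), is a first-order condition that is both necessary and sufficient, and it requires no definability.

\begin{Example}[sharpness of Theorem~\ref{thm:poly}]
In each case below, $\ox=0\in\R^2$.

(i) \emph{The manifold need not come from an active set and need not be $\C^3$-smooth.} Let
\[
f(x)=\max\{x_2,\,-x_2,\,2x_1^3-x_2\}=\kappa(x_1)+|x_2-\kappa(x_1)|,\qquad\kappa(t)=\max\{t^3,0\}.
\]
For $\ov=0$, property (e) holds with $\M=\{x\mid x_2=\kappa(x_1)\}$. The three gradients at $0$ are affinely dependent, so nondegeneracy fails. The set of active functions changes along $\M$, and $\M$ is not $\C^3$-smooth although the data are polynomial.

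(ii) \emph{The relative interior condition at one pair is not enough.} Let $f(x)=\max\{|x_2|,\,2x_2-x_1^2\}$. Then $\sub f(0)=\{0\}\times[-1,2]$, while $\sub f(t,0)=\{0\}\times[-1,1]$ for $t\ne0$. So (c) fails for $\ov=(0,1)\in\ri\sub f(0)$. For $\ov=0$, (c) holds and $\M=\R\times\{0\}$, although $\sub f$ is discontinuous along $\M$. Hence partial smoothness in (e) has to be localized at $\ov$.

(iii) \emph{Polyhedrality cannot be dropped.} The function $f(x)=\max\{x_1x_2,0\}^2$ is fully amenable. Its gradient has Lipschitz constant $O(r^2)$ on $r\B$ and is thus strictly differentiable at $0$. So (a), (c), and (d) hold for $\ov=0$. But (e) fails, since $f$ is not twice differentiable at $(t,0)$ for $t\ne0$. The class $\C^{1,1}$ in Theorem~\ref{thm:conv}(a) and Corollary~\ref{cor:amen}(a) therefore cannot be replaced by $\C^2$. When $g$ is the Euclidean norm, Example~\ref{ex:norm} shows that (a)--(c) need not yield any active manifold.
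\end{Example}

We finish with the generalized equation
\begin{equation}\label{GE}
\eta\in\psi(x)+\sub f(x),
\end{equation}
where $\psi:\X\to\X$ is $\C^1$-smooth and $\eta$ is a parameter. Put $\bar\eta=\psi(\ox)+\ov$. Strong metric regularity of $\psi+\sub f$ at $\ox$ for $\bar\eta$ means that the solution mapping of \eqref{GE} has a single-valued Lipschitz localization $s$ around $\bar\eta$ for $\ox$. By \cite[Proposition~3.18]{HS24}, partial smoothness and the relative interior condition make $s$ continuously differentiable. For polyhedral outer functions these assumptions, localized at $\ov$, are also necessary.

\begin{Corollary}[smoothness of solution mappings]
Let $f$ be as in Theorem~\ref{thm:poly}, and let $\psi+\sub f$ be strongly metrically regular at $\ox$ for $\bar\eta$. Each of the following is equivalent to the conditions of Theorem~\ref{thm:poly}:
\begin{enumerate}[label={\rm(\roman*)}]
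\item $s$ is strictly differentiable at $\bar\eta$;
\item $s$ is differentiable at every point of a neighborhood of $\bar\eta$;
\item $s$ is $\C^1$-smooth around $\bar\eta$.
\end{enumerate}
\end{Corollary}

\begin{proof}
The $\C^1$-diffeomorphism $(x,v)\mapsto(\psi(x)+v,x)$ maps $\gph\sub f$ locally onto $\gph s$ and preserves strict smoothness. As in \eqref{sted}, it follows that (i) is equivalent to Theorem~\ref{thm:poly}(a) and that (iii) is equivalent to Theorem~\ref{thm:poly}(b). Clearly (iii) implies (ii).

Assume (ii). Then the tangent cones to $\gph s$ at points close to $(\bar\eta,\ox)$ are subspaces, and so are those to $\gph P$ at points close to the origin. A Lipschitz mapping is differentiable wherever the tangent cone to its graph is a subspace \cite[Corollary~2.8]{Gfr}. Thus $P$ is differentiable around $0$, and Lemma~\ref{lem:gap} gives Theorem~\ref{thm:poly}(c).
\end{proof}

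\end{document}
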